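# A DETERMINISTIC ALGORITHM WITH RATIO 1 − 1/e AND o(nk) EVALUATIONS FOR MONOTONE SUBMODULAR MAXIMIZATION UNDER A CARDINALITY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract :**

Let f be a monotone submodular function on a set of n elements, with $f(\emptyset)=0$. Problem $(P_k)$ is to maximize f over the subsets with at most k elements. The greedy algorithm guarantees the ratio $1-1/e$ with $O(nk)$ evaluations of f. Its known accelerations either have the same worst case, give up part of the ratio, or use random choices.

We describe a deterministic algorithm which guarantees the full ratio $1-1/e$ with $O(nk^{5/6}\log^2k)$ evaluations in the worst case. More generally, for $0<\varepsilon\le k^{-3/4}$, it guarantees $1-(1-1/k)^k-\varepsilon$ with $O(nk^{1/2}\varepsilon^{-1/3}\log^3k)$ evaluations. Most steps examine only a small part of the elements. Auxiliary solutions are grown inside the main one, in such a way that any loss caused by the order of examination reappears as a gain in one of them. The bounds are asymptotic and their constants are large.

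## I - INTRODUCTION

The greedy algorithm is the basic method for maximizing a monotone submodular function under a cardinality constraint k. NEMHAUSER, WOLSEY and FISHER [2] proved that it reaches a fraction
$$\rho_k=1-(1-1/k)^k>1-1/e$$
of the optimum. No constant above $1-1/e$ can be guaranteed with polynomially many evaluations [3]. On n elements the algorithm makes about nk evaluations, and it is natural to ask whether they are all needed.

MINOUX [1] raised this question and introduced the accelerated (or lazy) greedy algorithm, which is often much faster in practice. He observed that its worst case is that of the standard algorithm. He also stated that no algorithm of a certain local class finds a greedy solution with fewer evaluations, and concluded that the bad examples are intrinsically difficult.

Later work obtained worst-case savings in two ways.

- **Giving up part of the ratio.** Following BADANIDIYURU and VONDRÁK [4], LI et al. [5] and KUHNLE [6] obtain $1-1/e-\varepsilon$ deterministically with $O(n/\varepsilon)$ evaluations. The margin between $\rho_k$ and $1-1/e$ is only of order $1/k$, so at the precision needed to keep $1-1/e$ the bound is again of order nk.
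- **Randomization.** Sampling the candidates at each step [7] [8] gives $1-1/e$ in expectation with $O(n\log k)$ evaluations (see [9, section 1.3]).

Recently JIANG et al. [9] proved that a deterministic algorithm with ratio $1-1/e$ needs $\Omega(n\sqrt k)$ evaluations when $k=\lfloor n^{2/3}\rfloor$. To our knowledge, the best published deterministic upper bound has remained $O(nk)$.

We show that this bound can be lowered by a power of k, for all $n\ge k$: **the ratio $1-1/e$ is attained deterministically with $O(nk^{5/6}\log^2k)$ evaluations** (Theorem 3). Thus the greedy guarantee $1-1/e$ can be had at a polynomially lower worst-case cost without randomization. This does not conflict with the optimality statement of [1], since our algorithm keeps several solutions and need not return a greedy one.

Several ingredients are borrowed: lazy evaluation [1], thresholds and tolerances [4], the alias decomposition of WALKER [11], and the centre of gravity method [13] [14]. The use of several solutions in place of a random one appears, in a different form, in BUCHBINDER and FELDMAN [10]. The new ingredient is the family of auxiliary solutions of section IV, together with the cancellation proved in Lemma 3 and Theorem 1.

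## II - THE OPTIMAL SUBSET PROBLEM WITH A CARDINALITY CONSTRAINT

Let E have n elements and let $2\le k\le n$. Throughout, $f:\mathcal P(E)\to\mathbb R$ satisfies $f(\emptyset)=0$, is monotone ($f(A)\le f(A')$ for $A\subset A'$), and is submodular:
$$f(A)+f(A')\ge f(A\cup A')+f(A\cap A').$$
Problem $(P_k)$ is to find a set attaining
$$f^*=\max_{|S|\le k}f(S).$$
We fix an optimal set O with exactly k elements. The function is known only through exact evaluations, and the cost of an algorithm is their number.

**Example 1 : maximum coverage.** The elements of E are subsets of some universe, and $f(S)$ is the size of their union.

**Example 2 : location of k centers.** Customer i draws a benefit $b_{iu}\ge0$ from a center at u, and $f(S)=\sum_i\max_{u\in S}b_{iu}$ for $S\neq\emptyset$.

Write $f(D\mid A)=f(A\cup D)-f(A)$ and $A+a=A\cup\{a\}$. The following standard relations do not require the sets to be disjoint:
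$$0\le f(D\mid A')\le f(D\mid A)\qquad\text{for }A\subset A',\tag{1}$$
$$f(D\cup D'\mid A)\le f(D\mid A)+f(D'\mid A),\tag{2}$$
$$f(D\mid A)-f(D\mid A+a)=f(a\mid A)-f(a\mid A\cup D).\tag{3}$$
By (2) and monotonicity, every partition $O_1,\dots,O_g$ of O satisfies
$$\sum_i f(O_i\mid A)\ge f^*-f(A).\tag{4}$$

## III - THE STANDARD GREEDY ALGORITHM AND PARTIAL EXAMINATION

The standard greedy algorithm (SG) starts from $S=\emptyset$ and, k times, adds an element a maximizing $f(a\mid S)$.

Given a *target* $\omega>0$, call
$$r(A)=\omega-f(A)$$
the *residual* of A. If $\omega\le f^*$, then (4), applied to the partition into singletons, shows that a greedy step gives
$$r(S+a)\le(1-1/k)\,r(S).\tag{5}$$
Taking $\omega=f^*$ yields the ratio $\rho_k$.

The rest of this section is motivation only. To save a factor g, one may split E into g lists and examine one list per step, in turn. Two difficulties arise.

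First, we do not know how O is distributed among the lists. This is a fixed unknown vector of dimension g, and it can be learned by cutting planes.

Second, the lists are examined at different times, whereas (4) concerns a single set A. The elements chosen just before list y is examined may overlap mainly with the part of O lying in that list. Each list is then examined at its worst moment. Random sampling avoids this, but a deterministic order is exposed to it.

We turn this second difficulty to advantage. If the damage to list y is done just *before* its visits, then the elements chosen *from* its visits onwards do it little damage. We collect these in an auxiliary solution $B^y$, for which list y remains unusually profitable. Visiting the lists alternately forwards and backwards ensures that, over two passes, $B^y$ receives two elements from list y and one from every other list. The additional element pays for the loss in the main solution.

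## IV - THE ZIGZAG PHASE

Let $0<\delta\le k^{-3/4}$, and put
$$g=\lfloor\delta^{1/3}k^{1/2}\rfloor,\qquad R=\lfloor k^{1/2}/200\rfloor,\qquad K=2gR,\qquad s=K/k,$$
$$v=(1-\delta)/k,\qquad q=1-v.$$
Until Theorem 3 we assume $g\ge10^4$. We then have
$$g^3\le\delta k^{3/2},\qquad g^2\le k^{1/2},\qquad R\ge k^{1/2}/400,\qquad s\ge\delta^{1/3}/400 .$$
Substitution gives the inequalities that we shall use:
$$g+2\le R,\qquad gs\le\frac1{100},\qquad\delta\le\frac s4,\qquad\frac{(g+1)^2}{k}\le\frac{\delta R}4,\qquad gs^2\le\frac{\delta R}{50}.\tag{6}$$
Also $\delta\ge k^{-3/2}$ and $s\ge1/k$, so $\log(1/\delta)$ and $\log(1/s)$ are $O(\log k)$.

Partition E once and for all into nonempty *blocks* $G_1,\dots,G_g$ of size at most $\lceil n/g\rceil$. Put $O_i=O\cap G_i$ and $p_i^*=|O_i|/k$. The vector $p^*$ is an unknown point of the simplex $\Sigma$ of probability vectors in $\mathbb R^g$. From a guess p we form g lists of equal guessed weight.

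**Lemma 1** (alias decomposition [11]) **:**

For every $p\in\Sigma$ there are *lists* $H_1,\dots,H_g$, each a union of at most two blocks, and numbers $p_{xi}\ge0$ such that:

- every block lies in some list;
- $p_{xi}=0$ unless $G_i\subset H_x$;
- $\sum_ip_{xi}=1/g$ and $\sum_xp_{xi}=p_i$.

*Proof :* Suppose that m blocks remain, with remaining weights of sum $m/g$. If $m\ge2$, take a block of smallest weight, which is at most $1/g$, and another block of largest weight, which is at least $1/g$. They form a list, which receives all the weight of the first and enough of the second to reach $1/g$. Remove the first block and continue. The last block forms a list alone. $\square$

A phase receives a vector $p\in\Sigma$, a set S with residual $r:=r(S)>0$, and a number $c>0$ such that
$$f(u\mid S)\le c\quad\text{for all }u\in E,\qquad(1-s)kc\le r.\tag{7}$$
It grows a main solution T and auxiliary solutions $B^1,\dots,B^g$.

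The phase consists of 2R *passes* of g *steps*, hence K steps in all. Odd passes visit the lists in the order $1,\dots,g$, and even passes in the order $g,\dots,1$. Passes $2j-1$ and $2j$ form *round* j and have the weight
$$\mu_{2j-1}=\mu_{2j}=R+1-j.$$

At a step of pass h visiting list x, let I be the set of lists visited so far in this pass, x included. Thus $I=\{1,\dots,x\}$ or $I=\{x,\dots,g\}$. With the solutions as they stand before the step, define for $D\subset E$
$$\Psi(D)=\sum_{y\in I}f(D\mid B^y),\qquad\Phi(D)=\mu_h\,f(D\mid T)+\Psi(D).$$

The step chooses an element of $H_x$ which nearly maximizes $\Phi$. The expensive term $\Psi$ is evaluated lazily. A separate bound $\Delta(u)$ is stored for each list x, each of the two directions, and each $u\in H_x$.

**The zigzag phase (ZP)**

> (a) Form the lists of Lemma 1. Set $T=B^1=\dots=B^g=S$ and $L_1=\dots=L_g=0$. Set each stored bound to $c|I|$, where I corresponds to its list and direction. Then perform (b) to (e) at each of the K steps, x being the list visited and h the pass.
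>
> (b) Compute $f(u\mid T)$ for all $u\in H_x$.
>
> (c) Select $a\in H_x$ maximizing $\mu_hf(a\mid T)+\Delta(a)$, and let U be this maximum. Compute $\Psi(a)$.
>
> (d) If $\Delta(a)-\Psi(a)>s\,[(1+s)c|I|-\Delta(a)]$, set $\Delta(a)\leftarrow\Psi(a)$ and return to (c).
>
> (e) Add a to T and to every $B^y$ with $y\in I$. Set $L_x\leftarrow L_x+U$.

An element may be selected more than once; adding it to a set which contains it changes nothing. At all times $S\subset B^y\subset T$. The set I depends only on the list and the direction, so (1) and (7) show that, whenever a stored bound is used,
$$|I|\,f(u\mid T)\le\Psi(u)\le\Delta(u)\le c|I|.\tag{8}$$

**Lemma 2 :**

A phase makes $O(n\sqrt k\log k)$ evaluations.

*Proof :* There are at most 8n stored bounds. For each of them, the quantity $(1+s)c|I|-\Delta(u)$ starts at $sc|I|$ and never exceeds $(1+s)c|I|$. Every update in (d) multiplies it by more than $1+s$. Each bound is therefore updated $O(s^{-1}\log k)$ times, and each update costs $O(g)$ evaluations. As $g/s=k/(2R)=O(\sqrt k)$, the updates cost $O(n\sqrt k\log k)$ in all.

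The remaining cost is $O(n/g+g)$ per step. Since $g^2\le n$, this amounts to $O(nR)$. $\square$

Let $T_h$ be the main solution after pass h, and $B^y_j$ the auxiliary solution y after round j, with $T_0=B^y_0=S$. Summing over the K steps, with T taken before the addition of a, put
$$\Lambda=\sum\big(c-f(a\mid T)\big)=Kc-r+r(T_{2R}).\tag{9}$$
Each term of this sum is nonnegative.

The next lemma removes the effect of the visiting times. Its lower bound does not depend on x, so it can be combined with (4).

**Lemma 3 :**

For every list x and every $D\subset E$, the sum of $\Phi(D)$ over the 2R steps visiting x is at least
$$\sum_{h=1}^{2R}\mu_hf(D\mid T_h)+\sum_{j=1}^R\sum_{y=1}^gf(D\mid B^y_j)+R\,f(D\mid S)-R\Lambda .$$

*Proof :* Let $T'_h$ be the main solution just before x is visited in pass h, and put
$$d_h=f(D\mid T'_h)-f(D\mid T_h)\ge0.$$
The terms of $\Phi(D)$ involving the main solution add up to
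$$\sum_h\mu_hf(D\mid T_h)+\sum_h\mu_hd_h.\tag{10}$$

In round j, the auxiliary terms have $y=1,\dots,x$ at the forward visit and $y=x,\dots,g$ at the backward visit. Set aside the forward term with $y=x$. Nothing has yet been added to $B^x$ in this round, so this term equals $f(D\mid B^x_{j-1})$. The other terms contain each y exactly once. By (1), their sum is at least $\sum_yf(D\mid B^y_j)$.

It remains to bound the terms set aside. Consider a step which adds a to $B^x$. By (3), (7) and (1),
$$\begin{aligned}
f(D\mid B^x)-f(D\mid B^x+a)&=f(a\mid B^x)-f(a\mid B^x\cup D)\\
&\le c-f(a\mid T\cup D)\\
&=\big[c-f(a\mid T)\big]+\big[f(D\mid T)-f(D\mid T+a)\big].
\end{aligned}$$
In pass h, the steps adding to $B^x$ are exactly those from the visit of x to the end of the pass. Over these steps the second brackets add up to $d_h$. Over any set of steps the first brackets add up to at most $\Lambda$. Hence
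$$f(D\mid B^x_{j-1})\ge f(D\mid S)-\sum_{h\le2j-2}d_h-\Lambda .$$
When this is summed over $j=1,\dots,R$, the number $d_h$ is subtracted $\mu_h-1$ times. The last sum in (10) covers these subtractions. $\square$

The *candidates* of round j are $T_{2j-1}$, $T_{2j}$ and $B^1_j,\dots,B^g_j$. They are treated as distinct even if some coincide as sets. The *length* $\lambda$ of a candidate is the number of additions which produced it: $gh$ for $T_h$, and $(g+1)j$ for $B^y_j$. The *advance* of a candidate C of length $\lambda$ is
$$\xi(C)=r\,q^{\lambda}-r(C).$$
It compares C with a sequence in which each addition multiplies the residual by q.

A candidate of round j is *early* if $j\le R/4$, and *late* otherwise. All lengths are at most K, and late candidates have length at least $K/8$.

Finally, the phase provides the vectors m and z defined by
$$m_i=\min\{L_x:\ G_i\subset H_x\},\qquad z_i=\frac{k\,m_i}{4rR^2}.$$
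At every step $0\le U\le(\mu_h+|I|)c$. With (6) and (7) this gives
$$0\le L_x\le cR(R+g+2)\le2cR^2\le4rR^2/k,$$
so $z\in[0,1]^g$.

We now show that a phase either finds a good candidate or refutes the guess p.

**Theorem 1 :**

Suppose that $\omega\le f^*$ and that (7) holds. For every $\beta\ge0$, at least one of the following is true:

1) some late candidate has $\xi\ge-\beta$;

2) some early candidate has $\xi\ge\beta$;

3) $\langle p^*-p,z\rangle\ge\delta/16$.

*Proof :* Assume that 1) and 2) fail.

*A lower bound at $p^*$.* For each i, choose x with $G_i\subset H_x$ and $m_i=L_x$. At a step visiting x, (8) gives $U\ge\Phi(u)$ for all $u\in H_x$. Hence $|O_i|\,U\ge\Phi(O_i)$ by (2). Apply Lemma 3 with $D=O_i$, sum over i, and use (4) together with $f^*\ge\omega$. This gives
$$k\langle p^*,m\rangle\ge X-gR\Lambda,\qquad X:=\sum_h\mu_hr(T_h)+\sum_{j,y}r(B^y_j)+Rr.\tag{11}$$

*An upper bound at p.* When a is accepted, the test in (d) and relation (8) give
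$$U-\Phi(a)=\Delta(a)-\Psi(a)\le sg\,\big[sc+c-f(a\mid T)\big].$$
The values $\Phi(a)$ of the accepted elements add up to
$$Y:=\sum_h\mu_h\big(r(T_{h-1})-r(T_h)\big)+\sum_y\big(r-r(B^y_R)\big).$$
Therefore $\sum_xL_x\le Y+sg(Ksc+\Lambda)$. By Lemma 1,
$$k\langle p,m\rangle=k\sum_{x,i}p_{xi}m_i\le\frac kg\sum_xL_x\le\frac kgY+K\Lambda+K^2sc.$$
Subtracting (11) and using $K=2gR$, we obtain
$$k\langle p-p^*,m\rangle\le\Gamma:=\frac kgY-X+3gR\Lambda+K^2sc.\tag{12}$$

*Elimination of the advances.* Substitute (9) and $r(C)=rq^\lambda-\xi(C)$ in $\Gamma$. Then
$$\Gamma=\Gamma_0+\sum_C\alpha(C)\,\xi(C),$$
where $\Gamma_0$ is the value obtained when all advances are zero. With $\mu_{2R+1}=0$, the coefficients are:

- $\alpha(T_h)=\frac kg(\mu_h-\mu_{h+1})+\mu_h$, diminished by $3gR$ when $h=2R$;
- $\alpha(B^y_j)=1$, increased by $k/g$ when $j=R$.

By (6), $3gR=\frac32sk\le k/g$, so all the coefficients are nonnegative. For $j<R$, those of round j add up to $k/g+2\mu_{2j}+g$, which lies between $k/g$ and $2k/g$.

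The early coefficients therefore have sum at most $Rk/(2g)$. The late ones have sum at least $(3R/4-1)k/g\ge Rk/(2g)$. Since early advances are below $\beta$ and late advances are below $-\beta$, it follows that $\Gamma\le\Gamma_0$.

*Computation of $\Gamma_0$.* We have $\Gamma_0=r(\Gamma_1+\Gamma_2)+\Gamma_3$, where
$$\Gamma_1=\sum_h\mu_h\,q^{g(h-1)}\Big[\Big(\frac kg+1\Big)(1-q^g)-1\Big],$$
$$\Gamma_2=\sum_j\Big[k\,q^{(g+1)(j-1)}(1-q^{g+1})-g\,q^{(g+1)j}-1\Big],$$
$$\Gamma_3=3gR\big[Kc-r(1-q^K)\big]+K^2sc.$$

For $\Gamma_1$, use $kv=1-\delta$ and the two bounds
$$1-q^g\le gv,\qquad1-q^g\le gv-\tfrac12g(g-1)v^2+\tfrac16g^3v^3.$$
They show that its bracket is at most
$$\tfrac12(g+1)v-\delta+\tfrac12\delta gv+\tfrac16g^2v^2\le\tfrac12(g+1)v-0.9\,\delta .$$
Here we used $gv\le1/100$ and $g^2v^2\le\delta/100$, which follow from (6). Moreover $0.9\le1-s\le q^{g(h-1)}\le1$ and $\sum_h\mu_h=R(R+1)$. Hence
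$$\Gamma_1\le\tfrac12(g+1)vR(R+1)-0.8\,\delta R^2.\tag{13}$$

For $\Gamma_2$, note that $k(1-q^{g+1})\le g+1$ and $(g+1)jv\le s$. Using $q^t\le1-tv+(tv)^2/2$, its j-th term is at most
$$(g+1)\big(q^{(g+1)(j-1)}-q^{(g+1)j}\big)+q^{(g+1)j}-1\le(g+1)^2v-(g+1)jv+\tfrac12s^2.$$
Hence
$$\Gamma_2\le-\tfrac12(g+1)vR(R+1)+\frac{R(g+1)^2}k+\tfrac12Rs^2.\tag{14}$$
The first terms of (13) and (14) cancel exactly. They represent the loss of the main solution and the gain of the auxiliary ones.

For $\Gamma_3$, relation (7) gives $Kc\le sr/(1-s)\le r(s+1.1s^2)$, while $1-q^K\ge s-\delta s-s^2/2$. Since $\delta\le s/4$, the bracket of $\Gamma_3$ is at most $2s^2r$. Also $K^2sc\le4gRs^2r$. Thus $\Gamma_3\le10gRs^2r$.

Adding the three bounds and applying (6),
$$\frac{\Gamma_0}r\le-0.8\,\delta R^2+\frac{R(g+1)^2}k+11gRs^2\le(-0.8+0.25+0.22)\,\delta R^2\le-\frac{\delta R^2}4.$$
By (12), $k\langle p^*-p,m\rangle\ge\delta rR^2/4$, which is 3). $\square$

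## V - THE ZIGZAG GREEDY ALGORITHM

We first treat a fixed target $\omega>0$. The algorithm keeps a solution S, a counter $\ell\ge|S|$ of the additions used to build it, and a polytope $P\subset\Sigma$ of possible values of $p^*$. Its *reserve* is
$$\sigma=(1+\delta)\omega-r(S)\,q^{-\ell}.$$
The algorithm stops with *success* as soon as S satisfies
$$r(S)\le(1+\delta)\,q^k\omega.\tag{15}$$
This is tested after every change of S.

**The zigzag greedy algorithm (ZG)**

> (a) Take $S=\emptyset$, $\ell=0$, $P=\Sigma$.
>
> (b) Set $c=r(S)/k$. Examine each $u\in E$ once. Whenever $f(u\mid S)\ge c$, add u to S and increase $\ell$ by 1. If at the end $r(S)<(1-s)kc$, repeat (b).
>
> (c) If $\ell+K>k$, perform up to $k-\ell$ standard greedy steps. If (15) is not reached, STOP with failure.
>
> (d) Let p be the centre of gravity of P, and put $\beta=\sigma/8$. Apply (ZP) to p, S and c.
>
> (e) If there is a late candidate with $\xi\ge-\beta$, or an early one with $\xi\ge\beta$, replace S by it, increase $\ell$ by its length, and return to (b).
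>
> (f) Otherwise make a *cut*: $P\leftarrow\{p'\in P:\langle p'-p,z\rangle\ge0\}$. If more than $3g\ln(16/\delta)$ cuts have been made, STOP with failure. Otherwise return to (b).

All ties are broken by a fixed rule.

We use the theorem of GRÜNBAUM [12]: each of the two half-spaces bounded by a hyperplane through the centre of gravity of a convex body contains at least a fraction $1/e$ of its volume. Volumes are taken in the affine hull of $\Sigma$, of dimension $g-1$. In particular, P always has positive volume.

**Theorem 2** (convergence of (ZG)) **:**

Let $0<\delta\le k^{-3/4}$ and $g\ge10^4$. For every $\omega>0$, algorithm (ZG) keeps $|S|\le k$ and stops after
$$O\big((s^{-1}+g\log k)\;n\sqrt k\,\log k\big)\tag{16}$$
evaluations. If $\omega\le f^*$, it stops with success.

*Proof :*

*The reserve.* We check that $\sigma>0$ and $\ell\le k$ hold up to the final greedy steps of (c). Initially $\sigma=\delta\omega$. If $\sigma>0$ and $\ell=k$, then (15) holds. So $\ell<k$ while the algorithm continues, and (b) cannot take $\ell$ beyond k. Neither can (e), because of the test in (c).

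During (b) we have $r(S)\le kc$. Each addition therefore multiplies the residual by at most $1-1/k\le q$, and does not decrease $\sigma$.

Accepting a candidate of length $\lambda$ changes the reserve to $\sigma+\xi q^{-\ell-\lambda}$, where
$$1\le q^{-\ell-\lambda}\le(1-1/k)^{-k}\le4.$$
Thus a late candidate leaves a reserve of at least $\sigma/2$, and an early one leaves at least $9\sigma/8$. The reserve stays positive.

*The cost.* Each late acceptance increases $\ell$ by at least $K/8$, so there are at most $8/s$ of them. While the algorithm continues, $r(S)>\omega/4$ and $\sigma<2\omega$. The reserve starts at $\delta\omega$, so the number of early acceptances is $O(s^{-1}+\log(1/\delta))$. There are $O(g\log k)$ cuts. The number of phases is therefore $O(s^{-1}+g\log k)$.

Condition (7) holds on leaving (b), by (1). So Lemma 2 applies to each phase.

The residual never increases, and (b) is repeated immediately only after the residual has been multiplied by less than $1-s$. This happens $O(s^{-1})$ times. Each execution of (b) costs $O(n)$, and (c) costs $O(nK)=O(ng\sqrt k)$. This proves (16).

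*Success.* Suppose $\omega\le f^*$. By (5), the greedy steps of (c) multiply a positive residual by at most q. Since the reserve is positive, they reach (15).

It remains to exclude failure in (f). By Theorem 1, every cut satisfies $\langle p^*-p,z\rangle\ge\delta/16$. In particular z is not constant on $\Sigma$ as a linear form, and the cut multiplies the volume of P by at most $1-1/e$.

On the other hand $z\in[0,1]^g$, so every point $p'$ of
$$Q=(1-\delta/16)\,p^*+(\delta/16)\,\Sigma$$
satisfies $\langle p',z\rangle\ge\langle p^*,z\rangle-\delta/16\ge\langle p,z\rangle$. Thus P always contains Q. After t cuts,
$$(\delta/16)^{g-1}\le(1-1/e)^t,$$
which implies $t\le3g\ln(16/\delta)$. $\square$

We now state the main result.

**Theorem 3 :**

Let f be monotone and submodular on n elements, with $f(\emptyset)=0$, and let $2\le k\le n$.

1) For every $0<\varepsilon\le k^{-3/4}$, a deterministic algorithm finds S with $|S|\le k$ and
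$$f(S)\ge\big(1-(1-1/k)^k-\varepsilon\big)f^*,$$
using $O(nk^{1/2}\varepsilon^{-1/3}\log^3k)$ evaluations of f.

2) A deterministic algorithm finds S with $|S|\le k$ and
$$f(S)\ge(1-1/e)f^*,$$
using $O(nk^{5/6}\log^2k)$ evaluations of f.

*Proof :* Take $\delta=\varepsilon/3$. If $g<10^4$, then $nk=O(nk^{1/2}\delta^{-1/3})$ and (SG) suffices. Assume from now on that $g\ge10^4$.

Compute $M=\max_uf(\{u\})$, so that $M\le f^*\le kM$. If $M=0$, return $\emptyset$. Otherwise consider the targets $\omega_i=M(1+\delta)^i$ for $0\le i\le N$, where N is the first index with $\omega_N>kM$.

By Theorem 2, (ZG) succeeds at $\omega_0$, and a failure at $\omega$ proves $\omega>f^*$. We search by bisection, keeping a lower index at which (ZG) has succeeded and an upper index whose target exceeds $f^*$. After $O(\log N)=O(\log k)$ runs these indices are consecutive. We then have a success at a target $\omega>f^*/(1+\delta)$.

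Since $q=1-1/k+\delta/k\le1$, we have $q^k\le(1-1/k)^k+\delta$. So (15) gives
$$f(S)\ge\big(1-(1+\delta)q^k\big)\,\omega\ge\frac{\rho_k-2\delta}{1+\delta}\,f^*\ge(\rho_k-\varepsilon)f^*.$$
As $g\le s^{-1}=O(\delta^{-1/3})$, multiplying (16) by the number of runs proves 1).

For 2), take $\varepsilon=1/(9k)$. From $(1-1/k)^k\le e^{-1-1/(2k)}$ we get
$$\rho_k-(1-1/e)\ge\frac{1-e^{-1/(2k)}}e\ge\frac1{e(2k+1)}\ge\frac1{9k}.$$
In this case $g=O(k^{1/6})$ and $s^{-1}=O(k^{1/3})$. Bound (16) becomes $O(nk^{5/6}\log k)$ for each of the $O(\log k)$ runs. $\square$

We close with four remarks.

(a) Apart from logarithms, part 1) improves on both nk and $n/\varepsilon$ throughout the range $k^{-3/2}\ll\varepsilon\ll k^{-3/4}$. In particular, even the ratio $\rho_k-o(1/k)$ is attainable with $o(nk)$ evaluations. No saving is claimed at the exact ratio $\rho_k$.

(b) Only evaluations of f have been counted. The one expensive arithmetic operation is the computation of a centre of gravity, which serves only to bound the number of cuts. The deterministic cutting plane method of VAIDYA [15] gives the same order of cuts with polynomially many arithmetic operations.

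(c) With our constants, the algorithm differs from (SG) only for extremely large k. The result concerns worst-case complexity, and we claim no practical advantage over the algorithm of [1].

(d) By Theorem 3 and the lower bound of [9], the best exponent $\alpha$ for which $O(nk^{\alpha})$ evaluations suffice deterministically for the ratio $1-1/e$ lies between $1/2$ and $5/6$. Its exact value remains open.
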